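# Beyond the semidefinite bound for the Gaussian quadratic integer programming problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cost of proving an upper bound on $\gamma=\max\{x^TAx : x\in\{-n^{-1/2},n^{-1/2}\}^n\}$. When $A$ is drawn from the Gaussian orthogonal ensemble, the eigenvalue and semidefinite bounds both tend to 2. We give a randomized algorithm whose output is an upper bound for every symmetric $A$, and is at most $2-\varepsilon$ with high probability for Gaussian $A$. For $\varepsilon$ between $n^{-1/2}$ and a small constant, it uses $n^{O(1)}\exp(O(n\varepsilon^3\log^{5/2}(1/\varepsilon)))$ real arithmetic operations. In polynomial time it therefore reaches $2-n^{-1/3}(\log n)^{-1/2}$, whereas the semidefinite bound is at least $2-O(n^{-2/5})$. Beyond the semidefinite scale, the reduced rank bounds of Halikias, Jaimoukha, Malik and Gungah need rank of order $n\varepsilon^{3/2}$. Finally, when $n\varepsilon^3\to\infty$, we show that polynomial certificates in a Gaussian eigenvector frame need degree of order at least $n\varepsilon^3$. Optimality of the exponent 3 among all algorithms is conditional on the conjectured hardness of a planted vector problem.

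**Keywords** Quadratic integer programming · Semidefinite relaxation · Reduced rank bounds · Sherrington–Kirkpatrick model · Certification

## 1 Notation

For $A=A^T\in\mathbb R^{n\times n}$, the eigenvalues are $\lambda_1\ge\dots\ge\lambda_n$, the spectral decomposition is $A=U\Lambda U^T$, and $A_+$ is the positive part. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. An event holds with high probability (w.h.p.) if its probability tends to 1 as $n\to\infty$.

A *standard Gaussian* matrix has independent $N(0,1)$ entries. A *GOE* matrix is symmetric, with independent centred Gaussian entries of variance $1/n$ above the diagonal and $2/n$ on it. Its law is *orthogonally invariant*, that is, unchanged by $A\mapsto QAQ^T$ for orthogonal $Q$. By eigenvalue rigidity [9], a GOE matrix satisfies, w.h.p.,

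$$|\lambda_1-2|\le n^{-1/2},\qquad \|A\|\le3,\qquad c(k/n)^{2/3}\le\lambda_1-\lambda_k\le C(k/n)^{2/3}\quad(n^{1/4}\le k\le n).\tag{1.1}$$

Running times refer to real arithmetic, with Gaussian samples at unit cost and spectral decompositions at polynomial cost.

## 2 Introduction

The subject of this paper is the quadratic integer programming (QIP) problem

$$\gamma(A):=\max_{x\in\mathcal X}x^TAx,\qquad \mathcal X=\{-n^{-1/2},n^{-1/2}\}^n.\tag{2.1}$$

Two standard upper bounds are $\lambda_1$ and the semidefinite relaxation (SDR) bound $\bar\gamma\le\lambda_1$. Halikias, Jaimoukha, Malik and Gungah [12] proposed a systematic way to improve them as more computing power becomes available. Indexed by rank, their bounds are

$$\gamma^{(m)}(A)=\lambda_{m+1}+\max_{x\in\mathcal X}x^T(A-\lambda_{m+1}I)_+x,\qquad 0\le m<n.\tag{2.2}$$

The maximum is found by enumerating the vertices of a zonotope of dimension at most $m$ [1]. A preliminary diagonal shift makes the first bound equal to $\bar\gamma$. Their work raises the question of how much improvement a given amount of computation can buy.

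We study this question for GOE data, where (2.1) is the Sherrington–Kirkpatrick ground state problem. Here $\gamma$ tends to approximately $1.526$ [21], yet $\bar\gamma$ tends to 2 [19]. So do the sum-of-squares bounds of degree four [17], and even those of degree a small power of $n$ [10]. Bandeira, Kunisky and Wein [3] gave evidence that proving $\gamma\le2-\varepsilon$ for fixed $\varepsilon$ takes nearly exponential time. On a finer scale, the physics literature predicts that $2-\bar\gamma$ has order $n^{-2/5}$ and that the SDR solution has rank of order $n^{2/5}$ [2,13]. See [5,25] for recent rigorous work on that rank.

Our main result is that $\gamma\le2-\varepsilon$ can be proved w.h.p., for $n^{-1/2}\le\varepsilon\le\varepsilon_0$, in time

$$n^{O(1)}\exp\!\big(O(n\varepsilon^3\log^{5/2}(1/\varepsilon))\big).\tag{2.3}$$

The best earlier method known to us is enumeration over the leading eigenspace, as in (2.2), and its exponent is $n\varepsilon^{3/2}$ up to a logarithm. In particular, (2.3) gives a polynomial time bound whose distance below 2 exceeds that of the SDR bound by a power of $n$. We know of no earlier bound with this property.

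The starting point is a comparison of moments. A vector $u$ in a random subspace of dimension $d\ll n$, scaled to have mean square 1, has a truncated fourth moment close to 3. A sign vector has fourth moment 1. Fourth moments of random subspaces can be bounded in polynomial time for $d$ up to about $\sqrt n$ [4]. Guruswami, Hsieh and Raghavendra [11] showed that time $\exp(\tilde O(d^2/n))$ suffices to prove that such a subspace contains no nearly *sparse* vector, and their result is the closest to ours.

We must instead exclude nearly *flat* vectors, and for this the fourth moment is not enough. A vector can be close to a sign vector and still have fourth moment 3, because of a few large entries. We therefore also use the remaining eigenvectors. We certify that a truncation of $u^3$ is almost orthogonal to every correction that costs little in the objective, so that no cheap correction can turn $u$ into a sign vector.

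Several tools come from elsewhere. Lifting to symmetric powers, and squaring to handle odd order, are established methods for random tensors [14,20,23]. Our test on small sets of rows follows [15]. The lower bound combines the reduction of [3] with a Hermite calculation of the kind used in [8,18].

Section 3 defines the bound and proves its validity for every $A$. Section 4 gives its cost and its probability of success. Section 5 compares it with the SDR and reduced rank bounds, and Sect. 6 concerns optimality of the exponent. An example and a summary follow in Sects. 7 and 8. A matrix inequality is proved in Appendix A.

## 3 An upper bound on the QIP problem

In this section we describe four tests on the eigenvectors of $A$ and show that passing them yields a bound on $\gamma$. The argument is deterministic.

Fix a large absolute constant $K\ge140$, and then a sufficiently small $c_0>0$. For an integer $d$ with $n^{1/4}\le d\le c_0n$, set

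$$\ell=\log\frac nd,\quad \theta=\Big(\frac dn\Big)^{2/3},\quad q=\max\Big\{2,\Big\lceil \frac{K\ell^{3/2}d^2}{n}\Big\rceil\Big\},\quad \rho=\frac dq,\quad N=5q\ell .$$

We assume throughout that $n$ is large. Then

$$\rho^2q=\frac{d^2}{q}\le\frac{n}{K\ell^{3/2}},\qquad \rho\ell\le\frac nd,\qquad \log n\le N\le\frac d{256},\qquad\theta\le10^{-10}.\tag{3.1}$$

**The frame.** Let $p=\lfloor n/4\rfloor$, let $U_p$ consist of the first $p$ columns of $U$, and let $R\in\mathbb R^{p\times p}$ be upper triangular. The matrix $R$ will be chosen in Sect. 4. Write

$$\Gamma=U_pR=[\,G\ \ \xi_{d+1}\ \cdots\ \xi_p\,],\qquad G\in\mathbb R^{n\times d}.$$

Let $g_1,\dots,g_n\in\mathbb R^d$ be the rows of $G$, and put $\hat g_i=g_i/\|g_i\|$. Define

$$\sigma_k=(d/k)^{2/3},\qquad B=\sum_{k=d+1}^p\sigma_k(\xi_k\xi_k^T-I_n).$$

Comparison with integrals gives

$$\sum_{k=d+1}^p\sigma_k\le3\theta n,\qquad \sum_{k=d+1}^p\sigma_k^2\le3d.\tag{3.2}$$

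**The lifted matrices.** Let $\mathcal F_q$ be the space of symmetric tensors of order $q$ on $\mathbb R^d$, viewed as homogeneous polynomials. We write $a^q$ for $a^{\otimes q}$, so that $\langle a^q,b^q\rangle=(a^Tb)^q$. A unit vector $g$ gives the orthogonal decomposition

$$\mathcal F_q=\bigoplus_{j=0}^qg^j\,\mathcal F_{q-j}(g^\perp),\qquad \|g^jf\|^2=\binom qj^{-1}\|f\|^2.$$

Let $N_g$ act as multiplication by $j$ on the $j$th summand. It is the sum of the copies of $gg^T$ acting on the individual tensor factors.

Define $\Phi_g:\mathcal F_{q-1}\to\mathcal F_q$ by

$$\Phi_g(gf)=\sqrt{q/2}\;g^2f\qquad(f\in\mathcal F_{q-2}(g^\perp)),$$

and by zero on the other summands. This is a partial isometry. Hence $P_g=\Phi_g\Phi_g^T$ is the projector onto the summand $j=2$, and $\Phi_g^T\Phi_g\preceq N_g$. For a unit vector $a$, put $t=g^Ta$ and $w=(1-t^2)^{q-2}$. The binomial expansion of $a^q$ gives

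$$\langle a^q,P_ga^q\rangle=\binom q2t^4w,\qquad \langle a^q,\Phi_ga^{q-1}\rangle=(q-1)\sqrt{q/2}\;t^3w.\tag{3.3}$$

Let $\bar P$ be the average of $P_g$ over the unit sphere, and set

$$\hat P=\frac1n\sum_{i=1}^nP_{\hat g_i},\qquad M=\hat P+\rho^{-2}I.$$

Let $\mathcal S$ be the set of vectors in $\{-1,0,1\}^n$ with at most $q$ nonzero entries. Define the block diagonal rectangular matrices

$$\Psi_i=\rho^{1/2}M^{-1/2}\Phi_{\hat g_i}\ \oplus\ \rho^{3/2}\operatorname{diag}(s_i)_{s\in\mathcal S},\qquad i=1,\dots,n.\tag{3.4}$$

**The tests.** In (T3), $G_J$ is the submatrix of $G$ with rows in $J$.

- **(T1)** The singular values of $\Gamma$ lie in $[\sqrt n/3,\,2\sqrt n]$, $\|G\|\le1.01\sqrt n$, and $0.99\le\|g_i\|/\sqrt d\le1.01$ for all $i$.
- **(T2)** $\pm(\hat P-\bar P)\preceq\frac1{100}(\bar P+\rho^{-2}I)$.
- **(T3)** $\|G_JG_J^T-dI\|\le9\sqrt{dN}$ for every set $J$ of $2q$ indices.
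- **(T4)** $\big\|\sum_{i,j}B_{ij}\,\Psi_i\otimes\Psi_j^T\big\|\le n^2$.

**Theorem 3.1** *Let $A=U\Lambda U^T$ be any symmetric matrix, and let $n$ and $d$ be as above. If (T1)–(T4) hold for some upper triangular $R$, then*

$$\gamma(A)\le\lambda_1-10^{-5}\min_{k>d}\,(d/k)^{2/3}(\lambda_1-\lambda_k).\tag{3.5}$$

*Proof* Put $\eta=10^{-5}$. It suffices to show that every $x\in\{-1,1\}^n$, with $b=U^Tx$, satisfies

$$\sum_{k>d}(k/d)^{2/3}b_k^2>\eta n,\tag{3.6}$$

because $n\lambda_1-x^TAx=\sum_k(\lambda_1-\lambda_k)b_k^2$. Suppose that (3.6) fails for some $x$.

*Step 1: decomposition of $x$.* Let $y$ be the component of $x$ orthogonal to the columns of $U_p$. Then $\|y\|^2\le3\theta\eta n$. Write $x-y=\Gamma\hat b$, where $\hat b=R^{-1}(b_1,\dots,b_p)^T$. The matrix $R^{-1}$ is upper triangular and has norm at most $3/\sqrt n$, so

$$\sum_{k=j}^p\hat b_k^2\le\frac9n\sum_{k=j}^pb_k^2\qquad\text{for every }j.$$

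The weights $1/\sigma_k$ increase with $k$. Summation by parts therefore gives

$$\sum_{k=d+1}^p\hat b_k^2/\sigma_k\le9\eta.\tag{3.7}$$

Write the first $d$ entries of $\hat b$ as $ra$, with $r\ge0$ and $\|a\|=1$. Then

$$x=rGa+v+y,\qquad v=\sum_{k=d+1}^p\hat b_k\xi_k.\tag{3.8}$$

By (T1) and (3.7), $\|v\|\le6\sqrt{\eta n}$. Thus $\|v+y\|\le0.02\sqrt n$ and $r\ge0.97$.

*Step 2: the fourth moment.* Define

$$t_i=\hat g_i^Ta,\qquad u_i=\sqrt d\,t_i,\qquad w_i=(1-t_i^2)^{q-2}\in[0,1].$$

By (T1), $(Ga)_i$ equals $u_i$ times a factor in $[0.99,1.01]$, and $\sum_iu_i^2\le1.05n$.

A coordinate $t$ of a uniform unit vector in $\mathbb R^d$ has $\mathbb Et^4=3/(d(d+2))$ and $\mathbb Et^6\le15/d^3$. Since $1-qt^2\le(1-t^2)^{q-2}\le1$, and $\rho\ge1280$ by (3.1),

$$2.9\le d^2\,\mathbb E\,t^4(1-t^2)^{q-2}\le3 .$$

Evaluate (T2) at $a^q$, using (3.3) and $\rho^{-2}\le4\binom q2d^{-2}$. This gives

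$$2.8n\le\sum_iw_iu_i^4\le3.1n,\qquad \|M^{1/2}a^q\|\le2/\rho.\tag{3.9}$$

*Step 3: the large entries.* Let $H=\{i:u_i^2>1/\theta\}$. We claim that

$$\sum_{i\in H}u_i^2\le7d.\tag{3.10}$$

Let $h$ agree with $Ga$ on $H$ and vanish elsewhere, and put $\mu=\|h\|^2$. Each nonzero $h_i^2$ is at least $1/(2\theta)$, so $\|h\|_1^2\le2\theta\mu^2$.

Split $h$ into blocks of $q$ entries, in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|h\|+\|h\|_1/\sqrt q$. Since $\mu=h^TGa$, applying (T3) to each pair of blocks yields

$$\mu^2\le\|G^Th\|^2\le d\mu+18\sqrt{dN}\Big(\mu+\frac{2\theta\mu^2}q\Big)\le3d\mu+\frac{\mu^2}2 .$$

The last step uses $N\le d/256$ and $36\theta\sqrt{dN}/q=36\theta\sqrt{5\rho\ell}\le81\theta^{1/4}\le1/2$. Hence $\mu\le6d$, which proves (3.10).

*Step 4: a test vector.* Define

$$z_i=w_iu_i^3\quad(i\notin H),\qquad z_i=0\quad(i\in H),\qquad S=\sum_{i\notin H}w_iu_i^4.$$

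The quantity $(q-1)t_i^2w_i$ is a binomial probability, so $w_iu_i^2\le2\rho$. By (3.10) and (3.1), the set $H$ contributes at most $14\rho d\le0.1n$ to the sum in (3.9). Therefore

$$2.7n\le S\le3.1n,\qquad \|z\|^2\le3.1n/\theta.\tag{3.11}$$

Now $z^T(rGa)\ge0.96S$. On the other hand, since $|x_i|=1$,

$$z^Tx\le\sum_{i\notin H}w_i|u_i|^3\le\sqrt{1.05nS}\le0.63S.$$

It follows from (3.8) that

$$|z^T(v+y)|\ge0.8n.\tag{3.12}$$

*Step 5: an upper bound on the same quantity.* Let $\mathcal Z$ be the convex hull of all vectors $(\phi^T\Psi_i\psi)_{i\le n}$ with $\|\phi\|,\|\psi\|\le1$. This set is symmetric. The identity

$$\sum_{i,j}B_{ij}(\phi^T\Psi_i\psi)(\phi'^T\Psi_j\psi')=(\phi\otimes\psi')^T\Big(\sum_{i,j}B_{ij}\Psi_i\otimes\Psi_j^T\Big)(\psi\otimes\phi'),$$

together with (T4) and bilinearity, shows that $|\zeta^TB\zeta|\le n^2$ for all $\zeta\in\mathcal Z$.

We claim that $z\in16\mathcal Z$. Write $z=z'-z''$, where $z'_i=w_iu_i^3$ for all $i$ and $z''$ is the restriction of $z'$ to $H$. By (3.3),

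$$z'_i=\frac{\sqrt2\,q}{q-1}\,\rho^{3/2}\langle a^q,\Phi_{\hat g_i}a^{q-1}\rangle.\tag{3.13}$$

Apply the first block of (3.4) to the vectors $M^{1/2}a^q$ and $a^{q-1}$. With (3.9), this gives $z'\in6\mathcal Z$.

Equation (3.13) also gives $\|z''\|_\infty\le3\rho^{3/2}$. Since $w_i|u_i|\le\sqrt{2\rho}$, (3.10) gives $\|z''\|_1\le7d\sqrt{2\rho}\le10q\rho^{3/2}$. The convex hull of $\mathcal S$ is $\{s:\|s\|_\infty\le1,\ \|s\|_1\le q\}$, so the second block of (3.4) gives $z''\in10\mathcal Z$. This proves the claim.

Using (3.2) and (3.11), we obtain

$$\sum_{k=d+1}^p\sigma_k(\xi_k^Tz)^2=z^TBz+\|z\|^2\sum_{k=d+1}^p\sigma_k\le266n^2.$$

By (3.7) and the Cauchy–Schwarz inequality, $|z^Tv|\le51\sqrt\eta\,n$. Also $|z^Ty|\le\|z\|\|y\|\le4\sqrt\eta\,n$. Thus $|z^T(v+y)|<0.2n$, contrary to (3.12). □

## 4 Computing the bound for random data

Theorem 3.1 leads to the following algorithm.

1. Compute $A=U\Lambda U^T$, choosing a uniformly random orthonormal basis in each eigenspace.
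2. Draw an independent $n\times p$ standard Gaussian matrix. Let $R$ be its triangular QR factor, with positive diagonal.
3. Check (T1)–(T4) in order. If all hold, return the right-hand side of (3.5). Otherwise return $\lambda_1$.

**Theorem 4.1** *Let $n$ be large and $n^{1/4}\le d\le c_0n$. For every symmetric $A$ and every outcome of its random choices, the algorithm returns an upper bound on $\gamma(A)$ in time*

$$n^{O(1)}\exp\!\Big(O\Big(\frac{d^2}n\log^{5/2}\frac nd\Big)\Big).$$

*If the law of $A$ is orthogonally invariant, then w.h.p. it returns the bound (3.5).*

*Proof* Validity follows from Theorem 3.1.

Each of $\dim\mathcal F_q$, $\dim\mathcal F_{q-1}$ and $|\mathcal S|$ is at most $(2en/q)^q$, and $n/q\le(n/d)^2$. Hence the numbers of rows and columns of $\Psi_i$ sum to at most $e^N$. Similarly, (T3) involves at most $e^{2N}$ sets.

We work in the normalized monomial basis of $\mathcal F_q$. By interpolation, $P_g$ is a polynomial of degree $q$ in $N_g$, so its entries are polynomials of degree at most $2q$ in $g$. Thus $\bar P$ can be computed by integrating $e^{O(N)}$ monomials over the sphere. The total cost is $n^{O(1)}e^{O(N)}$, as claimed.

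Now let $A$ be orthogonally invariant. Then $U$ is Haar distributed and independent of $R$. These are the laws of the QR factors of a Gaussian matrix, so $\Gamma=U_pR$ is standard Gaussian.

*Tests (T1) and (T3).* For $j\le k$, the singular values of a $j\times k$ standard Gaussian matrix are within $\sqrt j+t$ of $\sqrt k$, except with probability $2e^{-t^2/2}$ [7]. This gives (T1) w.h.p. For (T3), take $t=\sqrt{6N}$ and use a union bound. Except with probability $2e^{-N}$, every $J$ satisfies

$$\|G_JG_J^T-dI\|\le8\sqrt{dN}+16N\le9\sqrt{dN}.$$

*Test (T2).* The matrices

$$X_i=(\bar P+\rho^{-2}I)^{-1/2}P_{\hat g_i}(\bar P+\rho^{-2}I)^{-1/2}$$

are independent and satisfy $0\preceq X_i\preceq\rho^2I$ and $\mathbb EX_i\preceq I$. Hence $\mathbb EX_i^2\preceq\rho^2I$. By the matrix Bernstein inequality [22], (T2) fails with probability at most $2\exp(N-cn/\rho^2)$. By (3.1), $n/\rho^2\ge KN/5$, so this probability is at most $2e^{-N}$ when $K$ is large.

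*Test (T4).* Condition on a matrix $G$ satisfying its bounds in (T1). This fixes the $\Psi_i$, while the $\xi_k$ remain independent standard Gaussian vectors. We have

$$\Big\|\sum_i\Phi_{\hat g_i}^T\Phi_{\hat g_i}\Big\|\le\Big\|\sum_iN_{\hat g_i}\Big\|\le q\Big\|\sum_i\hat g_i\hat g_i^T\Big\|\le\frac{2n}\rho .$$

Also $M\succeq\hat P$, $M\succeq\rho^{-2}I$ and $\rho^3q\le n\rho$. Applying these facts to the two blocks of (3.4) gives

$$\sum_i\Psi_i\Psi_i^T\preceq n\rho I,\qquad \sum_i\Psi_i^T\Psi_i\preceq2n\rho^2I.$$

Use Lemma A.1 with $\alpha=n\rho$ and $\beta=2n\rho^2$, noting that $\log(e\beta/\alpha)\le2\ell$. Except with probability $e^{-N}$, the norm in (T4) is at most

$$Cn\big(\sqrt{\rho^3Nd}+\rho^2N\sqrt\ell\big)\le Cn\rho^2q\,\ell^{3/2}\le Cn^2/K,$$

by (3.2) and (3.1). The constant does not depend on $K$, so (T4) holds when $K$ is large. □

Theorem 4.1 makes no assumption on the spectrum. For the GOE it gives the result announced in Sect. 2.

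**Corollary 4.2** *There is an absolute constant $\varepsilon_0>0$ such that, for $n^{-1/2}\le\varepsilon\le\varepsilon_0$, a randomized algorithm with running time (2.3) always returns an upper bound on $\gamma(A)$, and for GOE $A$ this bound is at most $2-\varepsilon$ w.h.p. In particular, for GOE $A$ the inequality*

$$\gamma(A)\le2-n^{-1/3}(\log n)^{-1/2}$$

*can be certified w.h.p. in polynomial time.*

*Proof* Take $d=\lceil C_1n\varepsilon^{3/2}\rceil$. By (1.1), the right-hand side of (3.5) is w.h.p. at most $2+n^{-1/2}-c(d/n)^{2/3}$. This is at most $2-\varepsilon$ for a large absolute constant $C_1$. Choose $\varepsilon_0$ so that $d\le c_0n$, and apply Theorem 4.1. For $\varepsilon=n^{-1/3}(\log n)^{-1/2}$, the exponent in (2.3) is $O(\log n)$. □

## 5 Comparison with the semidefinite and reduced rank bounds

The SDR bound is

$$\bar\gamma=\min\{n^{-1}\operatorname{tr}D : D\text{ diagonal},\ D\succeq A\}.$$

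With $\bar D$ a minimizer, [12] applies (2.2) to $\bar A=A+\bar\gamma I-\bar D$, for which $\gamma^{(0)}(\bar A)=\bar\gamma$. Call $\tilde A$ an *admissible shift* of $A$ if $\tilde A-A$ is diagonal with trace zero and $\lambda_1(\tilde A)\le\lambda_1(A)$. Both $A$ and $\bar A$ are admissible shifts.

The next lemma locates these bounds for GOE data. Its first part uses the balance between $1/r$ and $(r/n)^{2/3}$ identified in [2].

**Lemma 5.1** *Let $A$ be a GOE matrix and let $0\le m=m(n)<n$. W.h.p., every admissible shift satisfies*

$$\gamma^{(m)}(\tilde A)\ge2-C\big((m/n)^{2/3}+n^{-2/5}\big).\tag{5.1}$$

*In particular, $\bar\gamma\ge2-Cn^{-2/5}$ w.h.p. Conversely, if $n^{1/4}\le m\le cn$, then w.h.p. $\gamma^{(m)}(A)\le\lambda_1-c(m/n)^{2/3}$.*

*Proof* Put $r=\max\{32m,\lceil n^{2/5}\rceil\}$. We may assume $r\le n/4$, since otherwise (5.1) follows from $\gamma^{(m)}\ge\gamma\ge-3$.

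Let $G$ now consist of the first $r$ columns of the Gaussian frame $\Gamma$, with rows $g_i$. Its range is the leading $r$-dimensional eigenspace of $A$. Put $V_0=G/\sqrt{nr}$, and let $V$ have rows $g_i/(\sqrt n\|g_i\|)$. The variables $(\|g_i\|-\sqrt r)^2$ are independent, with mean at most 2 and bounded variance. Together with the singular value bounds used above, this gives, w.h.p.,

$$\|V-V_0\|_F^2\le3/r,\qquad\|V_0\|_F^2\le2,\qquad\|V\|^2\le16/r.$$

Let $X=VV^T$ and $E=\lambda_1I-A$. Then $X_{ii}=1/n$, and (1.1) gives

$$\operatorname{tr}EX\le2\|E^{1/2}V_0\|_F^2+2\|E\|\,\|V-V_0\|_F^2\le C\big((r/n)^{2/3}+1/r\big).$$

For an admissible shift, $\lambda_1I-\tilde A\succeq0$, and so

$$\operatorname{tr}EX=\operatorname{tr}(\lambda_1I-\tilde A)X\ge\big(\lambda_1-\lambda_{m+1}(\tilde A)\big)(1-m\|X\|).$$

Since $m\|X\|\le1/2$ and $\gamma^{(m)}(\tilde A)\ge\lambda_{m+1}(\tilde A)$, we obtain (5.1).

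For the converse, let $G$ consist of the first $m$ columns of $\Gamma$. Gaussian comparison gives $\mathbb E\max_{\|a\|=1}\|Ga\|_1\le n\sqrt{2/\pi}+\sqrt{nm}$. By concentration, w.h.p. every unit $a$ has $\|Ga\|_1\le0.81n$ and $\|Ga\|\ge0.99\sqrt n$. The projection of any $x\in\mathcal X$ onto the range of $G$ then has squared norm at most $0.7$. Hence $\gamma^{(m)}(A)\le\lambda_1-0.3(\lambda_1-\lambda_{m+1})$, and (1.1) completes the proof. □

Thus, once $\varepsilon$ exceeds a large multiple of $n^{-2/5}$, the scheme of [12] reaches $2-\varepsilon$ only with an auxiliary problem of rank $m\ge cn\varepsilon^{3/2}$. The corresponding zonotope has at least $2^m$ vertices.

## 6 A lower bound on the degree of certificates

In this section we show that the exponent $n\varepsilon^3$ also appears as an obstruction.

For a spectrum $\Lambda$ and an invertible $\Gamma\in\mathbb R^{n\times n}$, put $A(\Gamma)=U\Lambda U^T$, where $U$ is obtained from $\Gamma$ by Gram–Schmidt orthogonalization. Let $\mathbb Q$ be the standard Gaussian law of $\Gamma$. Under $\mathbb Q$, with an independent GOE spectrum, $A(\Gamma)$ is a GOE matrix.

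Let $G$ consist of the first $d$ columns of $\Gamma$. For $0\le\delta\le1$, define the planted law $\mathbb P_\delta$ as follows. Choose independently a uniform unit vector $a\in\mathbb R^d$, a uniform $x\in\{-1,1\}^n$ and a standard Gaussian $\omega\in\mathbb R^n$. Set

$$Ga=\sqrt{1-\delta}\,x+\sqrt\delta\,\omega,$$

and let all orthogonal components of $\Gamma$ be independent standard Gaussians.

**Theorem 6.1** *Let $\varepsilon\le\varepsilon_0$ with $n\varepsilon^3\to\infty$, and let $d=\lfloor c_1n\varepsilon^{3/2}\rfloor$ for a sufficiently small absolute constant $c_1$.*

*(a) For every $\delta\in[0,1]$ and every polynomial $f(\Gamma)$ of degree at most $cn\varepsilon^3$,*

$$|\mathbb E_{\mathbb P_\delta}f-\mathbb E_{\mathbb Q}f|\le C(n\varepsilon^3)^{-1/2}(\operatorname{Var}_{\mathbb Q}f)^{1/2}.$$

*(b) Fix a spectrum satisfying (1.1). If such a polynomial has $f(\Gamma)\ge1$ whenever $\gamma(A(\Gamma))>2-\varepsilon$, then $\mathbb E_{\mathbb Q}f^2\ge1-o(1)$.*

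*(c) Suppose an algorithm always returns an upper bound on $\gamma$, and returns at most $2-\varepsilon$ w.h.p. for GOE data. Then, with polynomial additional work, it distinguishes $\mathbb P_{\varepsilon/30}$ from $\mathbb Q$ w.h.p.*

*Proof* Let $h_j$ be the orthonormal Hermite polynomials, and put

$$\kappa_j=\mathbb E_{\mathbb P_\delta}h_j((Ga)_1)=(1-\delta)^{j/2}\,\mathbb Eh_j(x_1).$$

Then $\kappa_0=1$, and $\kappa_j=0$ for $j=2$ and for odd $j$. Cramér's bound $|h_j(t)|\le1.09e^{t^2/4}$ gives $\kappa_j^2\le2$.

For $f$ of degree at most $k$, Hermite expansion gives $\mathbb E_{\mathbb P_\delta}f=\mathbb E_{\mathbb Q}Lf$, where

$$L=\mathbb E_a\sum_{j_1+\dots+j_n\le k}\ \prod_i\kappa_{j_i}h_{j_i}((Ga)_i).$$

With $a'$ an independent copy of $a$, orthogonality gives

$$\mathbb E_{\mathbb Q}(L-1)^2=\sum_{2\le s\le k/2}\mathbb E(a^Ta')^{2s}\sum_{j_1+\dots+j_n=2s}\ \prod_i\kappa_{j_i}^2.$$

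The expectation on the right is at most $(2s/d)^s$. A nonzero product has at most $s/2$ nonzero indices, all even. There are at most $2^s$ choices for their values and $(2en/s)^{s/2}$ choices for their positions, and the product is at most $2^{s/2}$. For $k\le cd^2/n$, therefore,

$$\mathbb E_{\mathbb Q}(L-1)^2\le\sum_{2\le s\le k/2}\Big(\frac{C\sqrt{ns}}d\Big)^s\le\frac{Cn}{d^2}.$$

The Cauchy–Schwarz inequality proves (a).

By (1.1) and the choice of $c_1$, $\lambda_d\ge2-\varepsilon/2$. Under $\mathbb P_0$, the matrix $\Gamma$ is almost surely invertible and $x$ lies in the span of the first $d$ eigenvectors. Hence $\gamma>2-\varepsilon$ and $\mathbb E_{\mathbb P_0}f\ge1$. Part (b) now follows from (a).

Under $\mathbb P_\delta$ with $\delta=\varepsilon/30$, the squared distance from $x$ to that span is w.h.p. at most $2\delta n$. Thus $\gamma\ge\lambda_d-12\delta>2-\varepsilon$. For (c), draw a GOE spectrum, run the algorithm on $A(\Gamma)$, and compare its output with $2-\varepsilon$. □

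Part (b) unconditionally excludes polynomial certificates, in the sense of [16], of degree below $cn\varepsilon^3$ in the entries of $\Gamma$.

For general algorithms our conclusion is conditional. Part (a) supports the conjecture that the testing problem in (c) requires time $\exp(n\varepsilon^3/\log^{O(1)}n)$. If so, the exponent in (2.3) is optimal up to powers of $\log n$. We do not prove this conjecture. The noise in (c) is needed, because lattice reduction solves the noiseless problem [24].

## 7 Example

The table compares the costs of certifying $\gamma\le2-\varepsilon$ for GOE data, using Lemma 5.1 and Corollary 4.2. In each row the SDR bound is w.h.p. insufficient.

| $\varepsilon$ | Vertex enumeration in [12] | Algorithm of Sect. 4 |
|---|---|---|
| $n^{-1/3}(\log n)^{-1/2}$ | $\exp(n^{1/2+o(1)})$ | $n^{O(1)}$ |
| $n^{-1/4}$ | $\exp(n^{5/8+o(1)})$ | $\exp(n^{1/4+o(1)})$ |
| $n^{-1/6}$ | $\exp(n^{3/4+o(1)})$ | $\exp(n^{1/2+o(1)})$ |

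These comparisons are asymptotic. The constants have not been optimized, and we make no claim about performance at practical sizes.

## 8 Summary

The results of the paper are as follows.

1. We have given an upper bound on the QIP problem that is valid for every symmetric matrix. For orthogonally invariant data it exploits $d$ leading eigenvectors, $n^{1/4}\le d\le c_0n$, at a cost whose exponent is $d^2/n$ up to logarithms.
2. For GOE data and $n^{-1/2}\le\varepsilon\le\varepsilon_0$, it certifies $2-\varepsilon$ in the time (2.3). Beyond the semidefinite scale, the reduced rank bounds need rank of order $n\varepsilon^{3/2}$.
3. For GOE data it reaches $2-n^{-1/3}(\log n)^{-1/2}$ in polynomial time, while the SDR bound stays above $2-Cn^{-2/5}$.
4. When $n\varepsilon^3\to\infty$, polynomial certificates in the Gaussian frame need degree at least $cn\varepsilon^3$. The matching statement for all algorithms rests on the conjecture in Sect. 6.

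## Appendix A

Here we prove the matrix inequality used for (T4). Its first term involves $\sqrt{\alpha\beta}$ in place of $\beta$, which is the reason for pairing $\Psi_i$ with $\Psi_j^T$.

**Lemma A.1** *Let $\Psi_1,\dots,\Psi_n$ be real matrices of a common size, whose numbers of rows and columns sum to at most $e^N$, with $N\ge2$. Suppose that*

$$\sum_i\Psi_i\Psi_i^T\preceq\alpha I,\qquad\sum_i\Psi_i^T\Psi_i\preceq\beta I,\qquad0<\alpha\le\beta.$$

*Let $B=\sum_k\sigma_k(\xi_k\xi_k^T-I)$, where $0\le\sigma_k\le1$ and the $\xi_k$ are finitely many independent standard Gaussian vectors. Put $\tau=\log(e\beta/\alpha)$. Then, with probability at least $1-e^{-N}$,*

$$\Big\|\sum_{i,j}B_{ij}\Psi_i\otimes\Psi_j^T\Big\|\le C\big(\sqrt{\alpha\beta N}\,\|\sigma\|+\beta N\sqrt\tau\big).$$

*Proof* Put $T_k=\sum_i(\xi_k)_i\Psi_i$, and let $T$ have their common law. The matrix to be bounded is $Y-\mathbb EY$, where $Y=\sum_k\sigma_kT_k\otimes T_k^T$. For a random matrix $X$, write $|\!|\!|X|\!|\!|=(\mathbb E\|X\|^N)^{1/N}$.

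We first show, following Buchholz [6], that

$$\|\mathbb E(TT^T)^j\|,\ \|\mathbb E(T^TT)^j\|\le(2j-1)!!\,\beta^j.\tag{A.1}$$

Let $H_i=\begin{bmatrix}0&\Psi_i\\\Psi_i^T&0\end{bmatrix}$, so that $\sum_iH_i^2\preceq\beta I$. Wick's formula writes the $2j$th moment of the Gaussian series with coefficients $H_i$ as a sum over $(2j-1)!!$ pairings. For a fixed pairing, attach an auxiliary tensor factor $\mathbb R^n$ to each pair. The corresponding term is then a product of $2j$ operators of the form $\sum_iH_i\otimes e_i$ or $\sum_iH_i\otimes e_i^T$, tensored with identities. Each has norm at most $\sqrt\beta$. This proves (A.1).

Next fix a unit vector $\phi$, and let $\chi\ge0$ be the scalar random variable defined by $\mathbb Ef(\chi)=\mathbb E\,\phi^Tf(TT^T)\phi$. Then $\mathbb E\chi\le\alpha$, and (A.1) gives $\mathbb Ee^{\chi/(4\beta)}\le\sqrt2$. Let $0\le s\le s_0:=1/(16\beta\tau)$. Considering separately the cases $\chi\le16\beta\tau$ and $\chi>16\beta\tau$ gives

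$$e^{s\chi}-1\le s\chi e^{s\chi}\le s\big(e\chi+16\beta e^{-2\tau}e^{\chi/(4\beta)}\big).$$

Since $\beta e^{-2\tau}\le\alpha$ and $\phi$ is arbitrary, we obtain $\mathbb E\exp(sTT^T)\preceq e^{Cs\alpha}I$. The matrix Laplace transform bound [22] now yields

$$\Pr\Big\{\Big\|\sum_k\sigma_k^2T_kT_k^T\Big\|\ge t\Big\}\le\exp\big(N-s_0t+Cs_0\alpha\|\sigma\|^2\big).$$

The same argument applies to $T^TT$, with $\alpha$ replaced by $\beta$ and $\tau$ by 1. Integrating the tails gives

$$\begin{aligned}|\!|\!|\textstyle\sum_k\sigma_k^2T_kT_k^T|\!|\!|&\le C(\alpha\|\sigma\|^2+\beta\tau N),\\ |\!|\!|\textstyle\sum_k\sigma_k^2T_k^TT_k|\!|\!|&\le C\beta(\|\sigma\|^2+N).\end{aligned}\tag{A.2}$$

Finally, let $T_k'$ be independent copies of the $T_k$, and put $T_k^\pm=(T_k\pm T_k')/\sqrt2$. These are again independent copies of $T$, and

$$T_k\otimes T_k^T-T_k'\otimes T_k'^T=T_k^+\otimes(T_k^-)^T+T_k^-\otimes(T_k^+)^T.$$

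By Jensen's inequality, $|\!|\!|Y-\mathbb EY|\!|\!|\le2|\!|\!|Z|\!|\!|$, where $Z=\sum_k\sigma_kT_k\otimes T_k'^T$. Given the $T_k$, the matrix $Z$ is a Gaussian series with coefficients $\sigma_kT_k\otimes\Psi_j^T$. Its variance parameter is at most

$$\nu=\max\Big\{\beta\Big\|\sum_k\sigma_k^2T_kT_k^T\Big\|,\ \alpha\Big\|\sum_k\sigma_k^2T_k^TT_k\Big\|\Big\}.$$

By the Gaussian series inequality [22], the conditional probability that $\|Z\|\ge t$ is at most $2\exp(2N-t^2/(2\nu))$. The conditional $L^N$ norm of $\|Z\|$ is therefore at most $C\sqrt{N\nu}$. With (A.2), this gives

$$|\!|\!|Y-\mathbb EY|\!|\!|\le C\big(\sqrt{\alpha\beta N}\,\|\sigma\|+\beta N\sqrt\tau\big).$$

Markov's inequality completes the proof. □
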